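\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[textwidth=5.75in,textheight=9in,centering]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\LA}{L^{(A)}}
\newcommand{\LB}{L^{(B)}}
\DeclareMathOperator{\round}{round}

\title{Two-Sided GPTQ as One Triangular Equation:\\ A Short Proof for FastKron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Birnick and Saab that FastKron and three related algorithms compute the same two-sided GPTQ rounding, and of their complexity bounds.
Existing proofs argue that rounding steps may be reordered and then track when each error reaches each entry.
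We check instead that every algorithm solves one triangular equation, whose solution is unique.
For the loops this is a sum, and for the recursions it is a $2\times2$ block identity.
Moving one Kronecker factor to the other side of the equation also gives an explicit formula for each entry in terms of its own row and column.
That an $m\times n$ matrix can be rounded in $\Oh(m+n)$ sequential steps and $\Oh(mn(m+n))$ work can be read off this formula, without the recursion of FastKron or the buffer invariant of GPTQ-2D.
\end{abstract}

\section{Introduction}

Post-training quantization replaces a weight matrix $W\in\R^{m\times n}$ of a trained network by a matrix $V$ with entries in a coarse alphabet.
The GPTQ algorithm of \citet{frantar2023} does this one column at a time, and compensates for each rounding error in the remaining columns.
Its two-sided extension works with a Hessian $A\otimes B$, where $A\in\R^{n\times n}$ and $B\in\R^{m\times m}$ are positive definite.
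An error then affects the whole rectangle below and to the right of its entry.

This extension underlies BoA \citep{kim2025} and YAQA \citep{tseng2026}.
Carried out literally, it takes $mn$ sequential steps and quartic work.
YAQA lowers the number of steps to $\Oh(m+n)$.
\citet{birnick2026} (FastKron) and \citet{chen2026} (GPTQ-2D) also lower the work to $\Oh(mn(m+n))$, the former by divide and conquer and the latter with a buffer of partial products.
In both papers, the main theorem says that the acceleration leaves the output unchanged.

\textbf{Contributions.}
Our aim is to simplify the proofs of these results.
\begin{enumerate}
\item We prove Theorem~2.1 of \citet{birnick2026}, for all four of their algorithms and any scalar quantizer, without comparing one schedule to another.
We also recover their cost bounds for these algorithms; see Theorems~\ref{thm:equiv} and~\ref{thm:cost}.
\item We show that cubic work at linear depth follows from multiplying the same equation by one inverse matrix; see Corollary~\ref{cor:direct}.
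\end{enumerate}

\textit{Earlier work.}
Describing adaptive rounding by a triangular fixed-point equation is the LDLQ viewpoint of \citet{chee2023}.
\citet{tseng2026} extend it to two sides and introduce the anti-diagonal schedule.
Identity~\eqref{eq:matrix} below appears as a description of the naive sweep in \citet[Eq.~(10)]{chen2026}.
For \emph{linear} triangular matrix equations, substitution and its recursive block form are classical \citep{bartels1972,jonsson2002}.
We borrow these ideas, but our proofs do not depend on any cited result.

\section{The Rounding Equation}

\subsection{Notation and Conventions}

The input consists of $W$ and two lower triangular matrices $\LA\in\R^{n\times n}$ and $\LB\in\R^{m\times m}$ with unit diagonal.
In the application they are the LDL factors of $A^{-1}$ and $B^{-1}$.
The map $\round$ acts entrywise.
It may be any function $\R\to\R$, and a different one at each position, so scaling and clipping are covered.
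We write $\delta(Y):=\round(Y)-Y$.
Arithmetic is exact.

We identify an $m\times n$ matrix with the vector of its entries, indexed by the positions $(i,j)$ in column-major order.
A set of positions used as a subscript selects a subvector or a block.
Put
\[
L:=\LA\otimes\LB,\qquad N:=L-I_{mn}.
\]
Thus $L$ is the map $\Delta\mapsto\LB\Delta(\LA)^T$, with entries $L_{(p,q),(i,j)}=\LB_{p,i}\LA_{q,j}$.
As both factors are unit lower triangular,
\begin{equation}\label{eq:support}
N_{(p,q),(i,j)}\neq0
\quad\Longrightarrow\quad
i\le p,\quad j\le q,\quad (i,j)\neq(p,q).
\end{equation}
An \emph{anti-diagonal} is the set of positions with a given value of $i+j$, and a \emph{band} is a union of consecutive anti-diagonals.
Each algorithm modifies a single working array $X$, initially equal to $W$.

\subsection{FastKron-naive and FastKron-antidiagonal: Two Loops}

The first two algorithms of \citet{birnick2026} are instances of Algorithm~\ref{alg:loop}.
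In \emph{FastKron-naive}, which defines two-sided GPTQ, the groups are the single positions in column-major order.
In \emph{FastKron-antidiagonal}, they are the anti-diagonals in order of increasing $i+j$.

\begin{algorithm}[H]
\caption{The loop}\label{alg:loop}
\begin{algorithmic}
\For{each group $G$ in order}
  \State $X\gets X+L_{:,G}\,\delta(X_G)$
\EndFor
\State \Return $X$
\end{algorithmic}
\end{algorithm}

\subsection{FastKron-recursive and FastKron: Two Recursions}

The other two algorithms call Algorithm~\ref{alg:rec} on the set of all positions.\footnote{%
The calls share the array $X$, and the original pseudocode has to be read in this way.
For example, let $W=(0.4,0,0.4,0)$, and let $\LA_{2,1}=\LA_{3,2}=1$ be the only nonzero off-diagonal entries.
With nearest-integer rounding, FastKron-naive returns $(0,0,1,0)$, whereas recursion on private copies would return $(0,0,0,0)$.}
\begin{itemize}
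\item In \emph{FastKron-recursive}, $S$ is an $r\times c$ rectangle, and the base case is $r=c=1$.
The first half $P$ consists of the first $\lfloor c/2\rfloor$ columns if $r<c$, and of the first $\lfloor r/2\rfloor$ rows otherwise.
\item In \emph{FastKron}, $S$ is a band of $d$ anti-diagonals, and the base case is $d=1$.
The first half $P$ consists of the first $\lfloor d/2\rfloor$ anti-diagonals.
\end{itemize}

\begin{algorithm}[H]
\caption{The recursion $\mathrm{Solve}(S)$}\label{alg:rec}
\begin{algorithmic}
\State \textbf{if} $S$ is a base case \textbf{then return} $\round(X_S)$
\State split $S$ into its first half $P$ and the rest $Q$
\State $V_P\gets\mathrm{Solve}(P)$
\State $X_Q\gets X_Q+L_{Q,P}\,(V_P-X_P)$
\State $V_Q\gets\mathrm{Solve}(Q)$
\State \Return $V_S$
\end{algorithmic}
\end{algorithm}

The update adds to $X_Q$ the restriction of $\LB\Delta(\LA)^T$ to $Q$, where $\Delta$ is $V_P-X_P$ padded with zeros.
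This is how it is written in the original paper.

\subsection{Equivalence: Four Algorithms, One Solution}

Consider the following \emph{rounding equation} for an unknown $Y\in\R^{m\times n}$:
\begin{equation}\label{eq:main}
Y=W+N\,\delta(Y).
\end{equation}
Adding $\delta(Y)$ to both sides and writing $V=\round(Y)$ gives the equivalent form
\begin{equation}\label{eq:matrix}
V-W=\LB\,(V-Y)\,(\LA)^T .
\end{equation}
We can now state the main theorem.
Its proof is in Appendix~\ref{app:equiv}.

\begin{theorem}\label{thm:equiv}
Equation~\eqref{eq:main} has exactly one solution $Y$.
Each of FastKron-naive, FastKron-antidiagonal, FastKron-recursive and FastKron returns $\round(Y)$.
In particular, their outputs agree on every input.
\end{theorem}

\subsection{The Row--Column Formula: Cubic Work Without Recursion}

In \eqref{eq:matrix}, each entry involves a whole rectangle of errors, because both triangular factors act on the same matrix.
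We therefore separate them.
With $M:=(\LB)^{-1}$, which is again unit lower triangular, the equation reads
\begin{equation}\label{eq:sylvester}
M\,(V-W)=(V-Y)\,(\LA)^T .
\end{equation}
Entry $(i,j)$ of this identity is
\[
V_{i,j}-W_{i,j}+\sum_{p<i}M_{i,p}(V_{p,j}-W_{p,j})
=V_{i,j}-Y_{i,j}+\sum_{q<j}(V_{i,q}-Y_{i,q})\LA_{j,q},
\]
and $V_{i,j}$ cancels.

\begin{corollary}\label{cor:direct}
The output of two-sided GPTQ is given by $V_{i,j}=\round(Y_{i,j})$, where
\begin{equation}\label{eq:direct}
Y_{i,j}=W_{i,j}+\sum_{p<i}M_{i,p}\,(W_{p,j}-V_{p,j})+\sum_{q<j}(V_{i,q}-Y_{i,q})\,\LA_{j,q}.
\end{equation}
\end{corollary}

The right-hand side has fewer than $m+n$ terms, and it uses $Y$ and $V$ only on earlier anti-diagonals.
Evaluating it one anti-diagonal at a time thus takes $m+n-1$ parallel rounds and $\Oh(mn(m+n))$ work.
The first sum is LDLQ feedback along a column, and the second is GPTQ feedback along a row.
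Using the same kind of feedback on both sides produces a cross term, while the mixed form has none.

\subsection{Computational Complexity}

We use the cost model of \citet{birnick2026}.
Work counts scalar operations, including calls to $\round$.
A batch of independent scalar operations or inner products, such as selected entries of a matrix product, is one sequential step.
The next theorem is proved in Appendix~\ref{app:cost}.

\begin{theorem}\label{thm:cost}
Given $W$, $\LA$ and $\LB$, the algorithms can be executed within the bounds of Table~\ref{tab:cost}.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Cost of rounding an $m\times n$ matrix, up to constant factors. The last row includes computing the inverse triangular factor.}
\label{tab:cost}
\smallskip
\begin{tabular}{@{}lcc@{}}
\toprule
Algorithm & Sequential steps & Work\\
\midrule
FastKron-naive & $mn$ & $m^2n^2$\\
FastKron-antidiagonal & $m+n$ & $m^2n^2$\\
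FastKron-recursive & $mn$ & $mn(m+n)$\\
FastKron & $m+n$ & $mn(m+n)$\\
Row--column formula \eqref{eq:direct} & $m+n$ & $mn(m+n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparison with Earlier Proofs}

\textbf{FastKron.}
\citet[Appendix~A]{birnick2026} order the positions by dependence.
They argue that three transformations of an execution are harmless, namely reordering, delaying and batching, and then check the conditions of these transformations for each algorithm.\footnote{%
Their last step asserts that every position of $P$ precedes every position of $Q$ in the coordinatewise order.
This fails for $(1,2)$ and $(2,1)$ when a $2\times2$ matrix is split into rows.
The slip is harmless, since only $N_{P,Q}=0$ is needed.}
For the recursions, the condition concerns the whole history of an entry: it must have received all of its updates, from all levels of the recursion, before it is rounded.
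Our proof uses none of the three transformations, and looks only at the input and output of a single call.
For the cost of an update we keep their evaluation by two restricted products.
One chain of inequalities replaces the analysis of supports, and a count of pairs replaces the amortization over levels.

\textbf{GPTQ-2D.}
The shortest earlier route to cubic work and linear depth that we know is that of \citet[Section~4.1 and Theorem~1]{chen2026}.
It first shows that all topological orders give the same rounding.
It then introduces a buffer with three kinds of update, determines the content of the buffer whenever it is read, and reassembles the two-sided feedback from these pieces.
The route through Corollary~\ref{cor:direct} has none of these steps.
It needs only that the naive loop satisfies \eqref{eq:matrix}, which is the second paragraph of Appendix~\ref{app:equiv}, and one multiplication by $M$.
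The methods are related, as the two sides of \eqref{eq:sylvester} equal the buffer in the mirrored variant of GPTQ-2D.
We have not seen \eqref{eq:direct} stated before.
We make no claim about its practical speed or floating-point behavior.

\appendix

\section{Equivalence Proof}\label{app:equiv}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
By \eqref{eq:support}, $N$ is strictly lower triangular.
So \eqref{eq:main} expresses each entry of $Y$ through earlier ones, and it has exactly one solution.

\textbf{Loops.}
Let $Y_G$ be the value of $X_G$ when the loop reaches $G$.
By \eqref{eq:support}, the update for $G$ sets $X_G$ to $Y_G+\delta(Y_G)=\round(Y_G)$ and leaves earlier groups unchanged.
So the output is $\round(Y)$.
It is also the input plus the sum of all updates, which is $W+L\,\delta(Y)$.
This is \eqref{eq:matrix}.

\textbf{Recursions.}
A call $\mathrm{Solve}(S)$ changes $X$ only on $S$, say from $w$ to $y$.
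We show by induction that it returns $\round(y)$ and that
\[
y=w+N_{S,S}\,\delta(y).
\]
A base case lies in one anti-diagonal, so $N_{S,S}=0$ by \eqref{eq:support}, and $y=w$.
Otherwise $Q$ lies in later rows, columns or anti-diagonals than $P$, so $N_{P,Q}=0$ by \eqref{eq:support}.
By induction, the two inner calls return $\round(y_P)$ and $\round(y_Q)$, the update between them adds $N_{Q,P}\,\delta(y_P)$ to $w_Q$, and
\[
\begin{pmatrix}y_P\\ y_Q\end{pmatrix}
=\begin{pmatrix}w_P\\ w_Q\end{pmatrix}
+\begin{pmatrix}N_{P,P}&0\\ N_{Q,P}&N_{Q,Q}\end{pmatrix}
\begin{pmatrix}\delta(y_P)\\ \delta(y_Q)\end{pmatrix}.
\]
This is the claim for $S$.
For the outermost call it is \eqref{eq:main}.
\end{proof}

\section{Complexity Proofs}\label{app:cost}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\textbf{Loops.}
There are $mn$ or $m+n-1$ groups.
A group $G$ takes $\Oh(1)$ steps and $\Oh(mn|G|)$ work, and the sizes $|G|$ add up to $mn$.

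\textbf{Recursions.}
With $\Delta=V_P-X_P$, compute the update at $(p,q)\in Q$ as
\[
\sum_{j:\,(p,j)\in S}E_{p,j}\,\LA_{q,j},
\qquad\text{where}\quad
E_{p,j}:=\sum_{i:\,(i,j)\in P}\LB_{p,i}\,\Delta_{i,j}
\quad\text{for }(p,j)\in S.
\]
No nonzero term $\LB_{p,i}\Delta_{i,j}\LA_{q,j}$ is lost by requiring $(p,j)\in S$.
For a rectangle this is clear, and for a band it follows from $i+j\le p+j\le p+q$.
Each call therefore takes $\Oh(1)$ steps of its own.
The binary recursion tree has $mn$ or $m+n-1$ leaves, which gives the step counts.

Suppose a call splits $d\ge2$ rows, columns or anti-diagonals into $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$.
Let $h$ be the shorter side of $S$ for a rectangle, and $h=\min(m,n)$ for a band.
Then $|S|\le hd$, and each sum above has at most $d$ terms.
Since $d^2\le6d_1d_2$, the update costs $\Oh(hd_1d_2)$.
In FastKron, $d_1d_2$ counts the pairs of anti-diagonals that the call separates.
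In FastKron-recursive, $hd_1d_2$ counts the pairs of positions in a common row or column that it separates.
Each pair is separated exactly once,\footnote{\citet[Section~5.1]{chen2026} use this observation to prove their blocked algorithm correct.}
so the sum of $hd_1d_2$ over all calls is
\[
\min(m,n)\binom{m+n-1}{2}
\qquad\text{or}\qquad
m\binom n2+n\binom m2,
\]
respectively.
Both are at most $mn(m+n)$, and the base cases add $\Oh(mn)$.

\textbf{Row--column formula.}
Only the cost of $M$ remains to be counted.
Transposing \eqref{eq:matrix} exchanges the roles of the two factors, so we may assume $m\le n$.
Forward substitution then computes $M$ row by row in $\Oh(m)$ steps and $\Oh(m^3)$ work, and $m^3\le mn(m+n)$.
\end{proof}

\end{document}
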